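# Subquadratic Parallel Inference in Bayesian Networks with Thin Ancestries

Claude

*Autonomous unpublished manuscript*

## Abstract

I determine how much work can be shared when all marginals of a Bayesian network are computed, assuming only that each variable's *own ancestral network* has a cluster tree with bounded clusters and separation sets of size at most $s$. The whole network may have induced width polynomial in the number of variables $n$, and treating the variables one at a time takes $O(n^2)$ operations. After polynomial-time preprocessing of the graph, all marginals can be found exactly in $O(\log n)$ time on a CREW PRAM with $n^{2-1/(2s-1)+o(1)}$ processors. The same bound holds for posteriors under any amount of evidence, if the ancestral networks include the evidence. For every $s$, the exponents $1, 5/3, 9/5, 13/7,\dots$ are optimal among algorithms that only add and multiply, even serial and approximate ones.

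## 1 INTRODUCTION

Two devices account for much of the efficiency of exact inference. *Pruning* discards every variable that is not an ancestor of the query or the evidence (Shachter 1986). *Sharing* lets one cluster tree deliver all marginals for about the price of one (Lauritzen and Spiegelhalter 1988). The two conflict. Each pruned network may have a thin cluster tree while the whole network has none, and the trees for different queries may be unrelated.

Pennock's (1998) parallel algorithm for polytrees reconciles them in a special case. He observes that a variable's marginal depends only on its *induced ancestral polytree*, and he contracts all $n$ of these overlapping polytrees together, in $O(\log n)$ time with $n$ processors. Their total size can be quadratic, yet the work is nearly linear. For networks with loops, he returns to a single global cluster tree.

This paper asks what becomes of that sharing when the ancestral networks have loops. Suppose that each of them is thin, and assume nothing else. Must we essentially solve $n$ separate problems? To my knowledge, no worst-case bound below $O(n^2)$ was known. I show that a polynomial saving is always possible, and that its size is governed by the largest separation set.

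Section 2 fixes notation and states the two theorems, and Section 3 illustrates the problem on pairs of chains. Section 4 describes how to divide one ancestral network into blocks. Section 5 shows that few distinct blocks suffice for all the networks together, which gives the algorithm. Section 6 proves the matching lower bound. Section 7 discusses related work, and Section 8 lists what remains open.

## 2 ANCESTRAL NETWORKS

A Bayesian network has $n$ variables, each with at most $r$ values, arranged in a directed acyclic graph (DAG). The *family* of a node $x$ consists of $x$ and its parents. Its conditional probability table (CPT) is $\theta_x=\Pr(x\mid \mathbf{pa}(x))$. A set $E$ of variables is observed to take values $e$, with $\Pr(e)>0$.

Let $W_0$ consist of $E$ and its ancestors. Nodes outside $W_0$ are *free*; descendants of free nodes are free. For a query node $v$, let $W_v$ consist of $W_0$, $v$, and the ancestors of $v$. Let $H_0$ and $H_v$ be the moral graphs of these sets, obtained by making each family in the set a clique. Write $Q$ for the posterior distribution of $W_0$ given $e$. Pruning amounts to the identity

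$$\Pr(W_v\mid e)=Q(W_0)\prod_{x\in W_v\setminus W_0}\theta_x . \tag{1}$$

A *cluster tree* (tree decomposition) of a graph is a tree of node sets, called clusters. Every node and edge lies in some cluster, and the clusters containing any one node form a subtree. The intersection of two adjacent clusters is a *separation set*. A *$(w,s)$-tree* has clusters of size at most $w$ and separation sets of size at most $s$. Every subgraph inherits a $(w,s)$-tree by restriction.

A network with evidence set $E$ has **$(w,s)$-thin ancestries** if every $H_v$ has a $(w,s)$-tree. Polytrees have $s=1$. If every $H_v$ has induced width (maximum clique size after triangulation) at most $w\ge2$, we may take $s=w-1$. Throughout, $r$, $w$ and $s\geq1$ are constants, and "bounded" and $O(\cdot)$ may depend on them.

We describe algorithms as arithmetic circuits with two-input gates. A circuit of size $S$ and depth $O(\log n)$ runs in $O(\log n)$ time on a concurrent-read, exclusive-write (CREW) PRAM with $S$ processors. As in Pennock's treatment of multiply connected networks, arithmetic has unit cost, and the graph is processed beforehand in polynomial time. A *sum-product circuit* uses only CPT entries, nonnegative constants, additions and multiplications.

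**Theorem 1.** *Given the DAG, the set $E$, and a $(w,s)$-tree for each $H_v$, we can construct in polynomial time a circuit of depth $O(\log n)$ and size*
$$n^{2-\frac1{2s-1}}\cdot 2^{O(\sqrt{\log n})}$$
*that computes $\Pr(v\mid e)$ for every $v$, from the CPTs and the observed values. It adds, multiplies and divides, with $0/0=0$. If $E$ is empty, it is a sum-product circuit.*

**Theorem 2.** *For every $s\ge2$ and all large $n$, there is a DAG on $n$ binary variables, with no evidence and $(3s,s)$-thin ancestries, for which every sum-product circuit computing all marginals has at least*
$$n^{2-\frac1{2s-1}}\cdot 2^{-O(\sqrt{\log n})}$$
*multiplications. This holds at any depth, and even if each output need only be correct to within a constant factor.*

For $s=1$ the exponent is $1$, which is trivially optimal.

## 3 AN EXAMPLE: PAIRS OF CHAINS

A *chain* over binary inputs $y_1,\dots,y_m$, with *gains* $\lambda_1,\dots,\lambda_m$, consists of binary nodes $h_1,\dots,h_m$ called links. The parents of $h_i$ are $y_i$ and, for $i>1$, $h_{i-1}$. If $h_{i-1}=1$ then $h_i=1$. Otherwise, or if $i=1$, we have $h_i=1$ with probability $\lambda_i y_i$. The output is $h_m$. With all gains equal to one, the chain computes an OR.

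Take $m$ roots, each equal to one with probability $\varepsilon$. Build $m$ left chains and $m$ right chains over these roots. For each left chain $a$ and right chain $b$, add a node $q_{ab}$ that is the AND of their outputs.

The network has $n=\Theta(m^2)$ nodes. It contains a subdivision of $K_{m,m}$, so a global cluster tree has tables of exponential size. However, the ancestors of $q_{ab}$ are just two chains running side by side, and they have a $(5,2)$-tree. We have

$$\Pr(q_{ab}=1)=\varepsilon\sum_i\lambda_{ai}\lambda'_{bi}+O(\varepsilon^2),$$

so the marginals contain a matrix product with $m^3=\Theta(n^{3/2})$ terms. Nearly linear work is too much to expect from sums and products.

The example also suggests how to save work in general. A short stretch of an ancestral network is nearly determined by the $s$ nodes at which it ends. Suppose we cut every query into blocks of size $t$, leaving $n^2/t$ work to combine the blocks. We will see that a block can be named by $s$ nodes, with $n$ choices for the first and $O(t^2)$ for each of the others. Balancing $n^2/t$ against $nt^{2s-2}$ gives the exponent of Theorem 1.

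## 4 INFERENCE IN ONE ANCESTRAL NETWORK

### 4.1 CUTTING A CLUSTER TREE

The *torso* of a graph $H$ on a set $Z$ is obtained from $H[Z]$ by making the neighborhood of each component of $H-Z$ a clique.

**Lemma 1.** *Let $H$ have a $(w,s)$-tree.*

*(a) Given a node set $Z_0$, nonnegative node weights of total $M$, and $\rho>0$, there is a set $Z\supseteq Z_0$ with $|Z|\le2w(|Z_0|+M/\rho)$ such that every component of $H-Z$ has weight at most $\rho$ and at most $2s$ neighbors. The torso on $Z$ has a cluster tree with clusters of size at most $2w$.*

*(b) Given $s+1$ disjoint, nonempty, connected node sets, there is a cluster $Z$ with the following property. If $Y$ is connected and avoids $Z$, then one of the sets contains no node of $Y$ and no neighbor of $Y$.*

*Proof.* (a) Root the tree. While the remaining weight exceeds $\rho$, mark a lowest cluster whose subtree contains nodes of remaining weight more than $\rho$, and reset the weights of those nodes to zero. This makes at most $M/\rho$ marks. Deleting the marked clusters from $H$ leaves components of original weight at most $\rho$.

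Also mark one cluster containing each node of $Z_0$. Then close the marks under lowest common ancestors, which at most doubles their number. Let $Z$ be the union of the marked clusters.

Each component of the unmarked part of the tree touches at most two marked clusters. If it touches two, one is the nearest marked ancestor of the other. A component of $H-Z$ occurs in only one such part, so its neighbors lie in at most two separation sets. Uniting each marked cluster with its nearest marked ancestor gives the required tree for the torso.

(b) Every separation set misses one of the $s+1$ sets. That set is connected, so it occurs on only one side of the corresponding tree edge. Direct the edge toward that side, and let $Z$ be a cluster with no outgoing edge. A connected set avoiding $Z$ occurs in a single branch at $Z$, and each of its neighbors occurs in that branch too. One of the $s+1$ sets does not occur there. ∎

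We also use a theorem of Bodlaender and Hagerup (1998). A cluster tree of an $m$-node graph with clusters of size at most $k$ can be converted, in polynomial time, into a rooted binary one of depth $O(\log(m+1))$, with $O(m)$ clusters of size at most $3k$. Passing messages up such a tree has two consequences.

**Elimination.** Suppose $O(m)$ tables are defined on cliques of an $m$-node graph with bounded clusters. Summing their product over all but boundedly many variables takes $O(m)$ operations and depth $O(\log(m+1))$.

**Small posterior tables.** Make one upward pass for $H_0$, with the evidence entered. For a bounded set $S\subseteq W_0$, we obtain $\Pr(S,e)$ by recomputing the messages on $|S|$ paths to the root, leaving $S$ unsummed. Hence any table $Q(S\mid S')$ on boundedly many variables costs $O(\log n)$ further operations, at total depth $O(\log n)$. We take probabilities conditioned on a null event to be zero.

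The second fact answers every query in $W_0$. From now on, $v$ is free.

### 4.2 BLOCKS AND EVIDENCE

A *block* of $v$ is a nonempty set $Y\subseteq W_v\setminus\{v\}$ that is connected in $H_v$. Its *boundary* $\partial Y$ is its set of neighbors in $H_v$. Let $X(Y)$ be the set of free nodes of $W_v$ whose families meet $Y$. These families lie in $Y\cup\partial Y$. Writing $S^\circ=S\cap W_0$, define a table on $\partial Y$ by

$$\psi_Y=\sum_Y Q\bigl(Y^\circ\mid(\partial Y)^\circ\bigr)\prod_{x\in X(Y)}\theta_x . \tag{2}$$

This table is determined by the pair $(Y,\partial Y)$ and does not otherwise depend on $v$. That is what permits sharing.

Call $Y$ *active* if $X(Y)$ is nonempty. An inactive block lies in $W_0$, and its table equals one wherever the conditioning event is not null. Such blocks can be ignored, however many there are.

**Lemma 2.** *Every active block $Y$ contains a parent of a free node in $\partial Y$.*

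*Proof.* Take $x\in X(Y)$. If $x\notin Y$, then $x$ is such a node. Otherwise, follow a directed path from $x$ to $v$ and take its first node outside $Y$. ∎

Now choose $Z\subseteq Y$, and let $Y_1,Y_2,\dots$ be the components of $H_v[Y\setminus Z]$. Let $J$ be the graph obtained from $H_v[Z\cup\partial Y]$ by making $\partial Y$ and every $\partial Y_i$ a clique. Put $m=|Z\cup\partial Y|$.

**Lemma 3.** *At most $wm$ of the $Y_i$ are active. If $J$ has a cluster tree with bounded clusters, then $\psi_Y$ can be assembled from their tables, the CPTs, and $O(m)$ small posterior tables, in $O(m)$ operations and depth $O(\log(m+1))$. The same holds for $\Pr(v\mid e)$, taking $Y=W_v$, $\partial Y=\emptyset$ and $v\in Z$.*

*Proof.* The first claim follows from Lemma 2, since a node has fewer than $w$ parents.

The distribution $Q$ factorizes over cliques of $H_0$, so separation in $H_0$ implies conditional independence (Lauritzen 1996). Given $(Z\cup\partial Y)^\circ$, the sets $Y_i^\circ$ are therefore independent, and each depends only on $(\partial Y_i)^\circ$. Each family either lies in $Z\cup\partial Y$, meets exactly one $Y_i$, or misses $Y$. Thus

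$$\psi_Y=\sum_Z Q\bigl(Z^\circ\mid(\partial Y)^\circ\bigr)\prod_{x}\theta_x\prod_{Y_i\text{ active}}\psi_{Y_i}, \tag{3}$$

where $x$ ranges over the members of $X(Y)$ whose families lie in $Z\cup\partial Y$.

Every component of $H_0-(Z\cup\partial Y)$ has its neighbors in $\partial Y$ or in a single $\partial Y_i$. So the marginal of $Q$ on $(Z\cup\partial Y)^\circ$ factorizes over cliques of $J$. Root a cluster tree of $J$, with $O(m)$ clusters, at a cluster containing $\partial Y$. The first factor in (3) is then a product of small posterior tables, one per cluster. Each is conditioned on the separation set above its cluster, or on $(\partial Y)^\circ$ at the root. Elimination now evaluates (3).

For the last claim, start from (1) in place of (2) and leave $v$ unsummed. ∎

## 5 SHARING WORK AMONG ANCESTRAL NETWORKS

### 5.1 CONES

Say that $x$ *feeds* $y$ if either $y$ is free and $x$ is its parent, or $x$ and $y$ are adjacent in $H_0$. Without evidence, this is just the parent relation.

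A *cone* at a free node $b$ is a set $C\not\ni b$ such that every node of $C$ has a feeding path to $b$ within $C\cup\{b\}$. Its *entries* are the nodes outside $C\cup\{b\}$ that feed a node of $C\cup\{b\}$. A cone is *narrow* if it has at most $4s$ entries.

Cones do not depend on the query, and if $b\in W_v$ then every cone at $b$ lies in $W_v$. A cone is determined by $b$ and its entries, so all narrow cones can be listed in polynomial time.

The next lemma is a form of the anti-isolation lemma for directed cuts (see Pilipczuk and Wahlström 2016, who credit Marx). I include a short proof.

**Lemma 4.** *There is a constant $g=g(s)$ such that any union of narrow cones at $b$ is the union of at most $g$ of them.*

*Proof.* Take a minimal subfamily $C_1,\dots,C_m$ with the same union. Each $C_i$ contains a node $x_i$ lying in no other member. Let $\pi_i$ be a simple feeding path from $x_i$ to $b$ within $C_i\cup\{b\}$. For $i\ne j$, the path $\pi_j$ starts outside $C_i\cup\{b\}$, so it contains an entry of $C_i$. Let $y_{ij}$ be the first one.

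Let $i,j,k$ be distinct, and suppose $y_{ij}=y_{ik}$. This node lies on $\pi_k$, and hence in $C_k$. So $\pi_j$ meets an entry of $C_k$ before reaching it. That is,

$$y_{ij}=y_{ik}\ \Longrightarrow\ y_{kj}\text{ strictly precedes }y_{ij}\text{ on }\pi_j. \tag{4}$$

Number the entries of each cone, and color each pair $i<j$ with the numbers of $y_{ij}$ and $y_{ji}$. There are at most $(4s)^2$ colors. A monochromatic triangle $i<j<k$ would give both $y_{ij}=y_{ik}$ and $y_{kj}=y_{ki}$. By (4), each of $y_{ij}$ and $y_{kj}$ would strictly precede the other. Ramsey's theorem therefore bounds $m$. ∎

Set $t=\lceil n^{1/(2s-1)}\rceil$. Let $d(x)$ be the number of nodes $b$ such that $x$ belongs to a narrow cone at $b$ with at most $t$ nodes. By Lemma 4, $\sum_x d(x)\le gtn$. Give each node the weight

$$\mu(x)=1+d(x)/t .$$

The total weight is $O(n)$. Nodes that lie in many small cones are heavy, so a light block cannot contain many of them.

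For $\ell\le t$, let $N_\ell(b)$ be the union of the narrow cones at $b$ of weight at most $\ell$. Lemma 4 gives

$$\mu(N_\ell(b))\le g\ell . \tag{5}$$

### 5.2 ADDRESSES

Free nodes $b$ and $b'$ *overlap* if $N_t(b)$ and $N_t(b')$ intersect. An *address* is a nonempty set of at most $s$ free nodes that is connected under the overlap relation.

**Lemma 5.** *There are $O(nt^{2s-2})$ addresses.*

*Proof.* A cone of weight at most $t$ has at most $t$ nodes. So each $x$ lies in $N_t(b')$ for at most $d(x)$ nodes $b'$. By (5), the number of nodes overlapping $b$ is at most

$$\sum_{x\in N_t(b)}d(x)\le t\,\mu(N_t(b))\le gt^2 .$$

Build an address one node at a time, each new node overlapping an earlier one. ∎

A block may have more than $s$ boundary nodes, and its arcs may lead toward all of them. The following lemma shows that, after boundedly many cuts, $s$ of them suffice to name each part.

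**Lemma 6.** *Let $Y$ be a block of $v$ with $|\partial Y|\le4s$ and $\mu(Y)\le\ell\le t$. We can delete boundedly many nodes from $Y$ so that each remaining active component $Y'$ has $|\partial Y'|\le2s$ and has an address $B\subseteq W_v$ satisfying*

$$Y'\subseteq U,\qquad X(Y')\subseteq U\cup B,\qquad\text{where } U=\bigcup_{b\in B}N_\ell(b). \tag{6}$$

*Proof.* Call a free node $b\in\partial Y$ an *exit* if it has a parent in $Y$. For an exit $b$, let $C_b$ be the set of nodes in $Y$ having a feeding path to $b$ within $Y\cup\{b\}$.

Anything that feeds a node of $C_b\cup\{b\}$ lies in $Y\cup\partial Y$; for the parents of $b$, this is because they are married. If it lies in $Y$, it belongs to $C_b$. Thus $C_b$ is a cone with all entries in $\partial Y$, and so $C_b\subseteq N_\ell(b)$. By the argument of Lemma 2, the sets $C_b\cup\{b\}$ cover $X(Y)$.

*Choosing the cuts.* For each set $B'$ of $s+1$ exits, consider the sets

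$$P_b=(C_b\cup\{b\})\setminus\bigcup_{b'\in B'\setminus\{b\}}C_{b'}\qquad(b\in B').$$

They are disjoint, and $b\in P_b$. Each is connected in $H_v$. Indeed, if a feeding path from $x\in C_b$ to $b$ within $C_b\cup\{b\}$ met $C_{b'}$, then $x$ would belong to $C_{b'}$.

Lemma 1(b) supplies a cluster for each $B'$. Let $Z_0$ be the union of these clusters and $\partial Y$. Enlarge $Z_0$ to a set $Z$ by Lemma 1(a), with zero weights, and delete $Z\cap Y$ from $Y$. The set $Z$ is bounded. Since $\partial Y\subseteq Z$, each remaining component $Y'$ is a component of $H_v-Z$, and so $|\partial Y'|\le2s$.

*Bounding the address.* Let $Y'$ be active. Choose a minimal set $B$ of exits for which the sets $C_b\cup\{b\}$ cover $X(Y')$. Each $b\in B$ covers a node of $X(Y')$ that no other member covers. If $B$ contained a set $B'$ of size $s+1$, then $X(Y')\subseteq Y'\cup\partial Y'$ would meet all the corresponding sets $P_b$. This contradicts the choice of the cluster for $B'$. Hence $|B|\le s$.

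*Coverage and connectivity.* If $x\in X(Y')$ lies in $C_b\cup\{b\}$, then the part of its family in $Y'$ lies in $C_b$. In particular, every $C_b$ with $b\in B$ meets $Y'$.

Next consider a component $D$ of $H_0[Y'\cap W_0]$. Either $D=Y'$, which is active, or some edge outside $H_0$ joins $D$ to the rest of $Y'$. In both cases $D$ contains a parent of a node in $X(Y')$. Adjacent nodes of $D$ feed each other, so all of $D$ lies in a single $C_b$ with $b\in B$.

Thus every node and every edge of $H_v[Y']$ lies in one of the cones $C_b$, $b\in B$. This proves (6). Since $Y'$ is connected, these cones are connected under intersection, and $B$ is an address. ∎

### 5.3 THE ALGORITHM

An address does not determine its block, because different queries may cut the same neighborhood in different places. We therefore divide each neighborhood once, in a way that does not depend on those cuts. A block will then consist of whole regions of this division, which can be shared, and a few small fragments.

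Let $K=2^{\lceil\sqrt{\log_2 n}\,\rceil}$, and use the *scales* $\ell=t,\,t/K,\,t/K^2,\dots$ that are at least one. There are $O(\sqrt{\log n})$ of them.

Fix an address $B$ and a scale $\ell$, and define $U$ as in (6). Form a graph $H_U$ from the nodes of $U\cup B$, a clique on the family of each free node in $U\cup B$, and all edges of $H_0$ with an end in $U$. This graph is a subgraph of $H_v$ whenever $B\subseteq W_v$. It thus inherits a $(w,s)$-tree from the first query that uses it.

Weight the nodes of $U$ by $\mu$ and all other nodes by zero. By (5), the total is at most $sg\ell$. Lemma 1(a) gives a set $Z_{B,\ell}$ of size $O(K)$ such that each component of $H_U-Z_{B,\ell}$ has weight at most $\ell/K$ and at most $2s$ neighbors. Call these components *regions*. We fix this division for all queries.

Now let $Y'$ be a block of $v$ with address $B$, as in Lemma 6. By (6), every edge of $H_v$ with an end in $Y'$ belongs to $H_U$. So subsets of $Y'$ have the same neighbors in both graphs. Each component of $H_v[Y'\setminus Z_{B,\ell}]$ lies in a region $R$, and there are two cases.

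* If $R$ avoids $\partial Y'$, the component is all of $R$, and its boundary is the neighborhood of $R$ in $H_U$. We call it a *whole region*. Its table is the same for every query in which it arises this way. By Lemma 2, each pair $(B,\ell)$ has only $O(K)$ active whole regions over all queries.
* Otherwise, we call the component a *fragment*. Its boundary lies in $\partial Y'$ together with the neighborhood of $R$, and so has size at most $4s$. At most $2s$ regions meet $\partial Y'$. By Lemma 2, $Y'$ has only boundedly many active fragments.

In both cases the component has weight at most $\ell/K$, so it can be treated at the next scale. Table 1 gives the procedures that build the circuit.

```
ALL-POSTERIORS
  INPUT:  a DAG, a set E, and a (w,s)-tree for each H_v
  OUTPUT: gates computing Pr(v | e) for all v

1. answer the queries in W_0 with small posterior tables
2. for each free node v
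3.    apply Lemma 1(a) to H_v with Z_0 = {v}, weights μ, ρ = t
4.    for each active component Y, call BLOCK(v, Y, t)
5.    assemble Pr(v | e) by Lemma 3

BLOCK(v, Y, ℓ)
  INPUT:  an active block Y of v with μ(Y) ≤ ℓ and |∂Y| ≤ 4s
  OUTPUT: gates computing ψ_Y

1. split Y by Lemma 6
2. for each active part Y′, with address B
3.    for each active component F of Y′ minus Z_{B,ℓ}
4.       if F is a whole region already stored under (B, ℓ)
5.          then reuse its gates
6.          else call BLOCK(v, F, ℓ/K)
7.               if F is a whole region, store it under (B, ℓ)
8.    assemble ψ_Y′ by Lemma 3
9. assemble ψ_Y by Lemma 3
```

Table 1: Building a Circuit for All Posterior Marginals.

**Proof of Theorem 1.** We first check the three uses of Lemma 3.

* In ALL-POSTERIORS, $J$ is the torso from Lemma 1(a), on $O(n/t)$ nodes.
* In line 8 of BLOCK, $J$ has $O(K)$ nodes. To obtain a cluster tree for it, restrict the tree of the torso on $Z_{B,\ell}$ to $Y'$, and add $\partial Y'$ to every cluster.
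* In line 9, $J$ has bounded size.

The recursion ends because a nonempty set has weight at least one. Hence the circuit is correct.

Let $T_i$ be the number of calls to BLOCK at scale $t/K^i$. Then $T_0=O(n^2/t)$. Each call makes at most $c$ recursive calls on fragments, for a constant $c$. Every other recursive call stores a new whole region. By Lemma 5,

$$T_{i+1}\le c\,T_i+O(Knt^{2s-2}).$$

There are $O(\sqrt{\log n})$ scales, and each call contributes $O(K\log n)$ gates, including its small posterior tables. The final assemblies contribute $O((n^2/t)\log n)$ gates. The total size is therefore

$$\bigl(n^2/t+nt^{2s-2}\bigr)\,2^{O(\sqrt{\log n})}=n^{2-\frac1{2s-1}}\,2^{O(\sqrt{\log n})}.$$

All small posterior tables are computed first, in parallel, at depth $O(\log n)$. Each scale then adds depth $O(\log K)=O(\sqrt{\log n})$, and the final assemblies add $O(\log n)$. The total depth is $O(\log n)$.

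Every construction above takes polynomial time. Division occurs only in the small posterior tables, and these are absent when $E$ is empty. ∎

## 6 A MATCHING LOWER BOUND

The example of Section 3 spends one query node on each entry of a matrix product. To reach the exponent of Theorem 1, we make one query collect many entries at once. The danger is that their ancestors become entangled. We avoid this by using the induced matchings of Ruzsa and Szemerédi (1978).

### 6.1 THE NETWORK

Fix $s\ge2$ and a large integer $t$. Behrend (1946) constructed a set $D\subseteq\{1,\dots,\lfloor t/3\rfloor\}$ of size $t\cdot2^{-O(\sqrt{\log t})}$ with no nontrivial three-term arithmetic progression. Since its elements are at most $t/3$, it has none modulo $t$ either. All index arithmetic below is modulo $t$.

For $\delta=(\delta_2,\dots,\delta_s)\in\mathbb Z_t^{s-1}$, put

$$M_\delta=\{c\in\mathbb Z_t: c-\delta_j\in D\text{ for all }j\ge2\}.$$

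When $\delta$ is fixed and $c\in M_\delta$, write $c_1=c$ and $c_j=2c-\delta_j$ for $j\ge2$. For $c,\tilde c\in M_\delta$, we have $\tilde c_j-c=2(\tilde c-\delta_j)-(c-\delta_j)$. As $D$ has no progression,

$$\tilde c_j-c\in D\iff\tilde c=c\qquad(j\ge2). \tag{7}$$

In particular, each map $c\mapsto c_j$ is injective on $M_\delta$.

Let $p$ range over $t^{2s-3}$ values, and let $a,c,c'$ range over $\mathbb Z_t$. The network has five layers of binary variables, and every OR is implemented as a chain.

1. There is a root $x(p,j,c,c')$ whenever $2\le j\le s$ and $c'-c\in D$.
2. For $j\ge2$, the node $o(p,j,c)$ is the OR of the roots $x(p,j,c,\cdot)$, and $y(p,j,c')$ is the OR of the roots $x(p,j,\cdot,c')$. The node $y(p,1,c)$ is the AND of $o(p,2,c),\dots,o(p,s,c)$.
3. For $1\le j\le s$, the node $u(j,c,a)$ is the output of a chain over the nodes $y(p,j,c)$, in increasing order of $p$, with gains $\lambda(p,j,c,a)$.
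4. For each $\delta$ with $M_\delta$ nonempty, $h(j,\delta,a)$ is the OR of the nodes $u(j,c_j,a)$ for $c\in M_\delta$. The order of $M_\delta$ is the same for every $j$ and $a$.
5. For each such $\delta$ and each $\mathbf a=(a_1,\dots,a_s)$, the query $q(\delta,\mathbf a)$ is the AND of the $s$ nodes $h(j,\delta,a_j)$.

Discard any node that is neither a query nor an ancestor of one. Layer 4 has $O(t^{s+1})$ nodes and each other layer has $O(t^{2s-1})$. So the total is $O(t^{2s-1})$.

**Lemma 7.** *This network has $(3s,s)$-thin ancestries.*

*Proof.* It suffices to treat $q=q(\delta,\mathbf a)$, since every other ancestral moral graph is a subgraph of one of these.

For each $p$ and each $c\in M_\delta$, call the nodes $y(p,j,c_j)$, $1\le j\le s$, together with their ancestors, a *cell*. By (7), the chains for $o(p,j,c)$ and $y(p,j,\tilde c_j)$ share a root only when $\tilde c=c$. In that case they share exactly one, namely $x(p,j,c,c_j)$. Hence distinct cells are disjoint.

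Cover the $s$ chains of layer 4 by a path of clusters, one for each $c\in M_\delta$. The cluster for $c$ contains the previous link, the current link and the current input of each chain. These clusters have size at most $3s$, with separation sets of size $s$. Attach the family of $q$ at the end of the path.

For each $c$, cover the $s$ chains of layer 3 in the same way, with one cluster for each $p$. Attach the end of this path to the cluster for $c$, through the $s$ outputs $u(j,c_j,a_j)$.

To the cluster for $(c,p)$, attach a cluster containing the $s$ nodes $y(p,j,c_j)$, the $s-1$ nodes $o(p,j,c)$, and the $s-1$ shared roots of that cell. The separation set consists of the $s$ nodes $y(p,j,c_j)$.

Finally, cover each OR chain in the cell by the path of its families, adding its shared root to every cluster. Attach the end of this path to the cell's cluster, through the chain's output and its shared root. These clusters have size at most four, with separation sets of size two. ∎

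### 6.2 COUNTING MULTIPLICATIONS

A circuit need only be correct on normalized CPTs, and it may exploit this, as pruning does. We therefore cannot simply count the monomials of a marginal. Instead we pass to a limit in which normalization plays no role.

Let each root equal one with probability $\eta^{s+1}$, and set $\lambda(p,j,c,a)=\eta\,z(p,j,c,a)$. For any positive values of the $z$'s, these are valid probabilities once $\eta>0$ is small enough.

**Lemma 8.** *As a polynomial in $\eta$, the probability that $q(\delta,\mathbf a)=1$ has lowest-order term $\eta^{s^2+s-1}F_{\delta,\mathbf a}$, where*

$$F_{\delta,\mathbf a}=\sum_p\sum_{c\in M_\delta}\ \prod_{j=1}^s z(p,j,c_j,a_j). \tag{8}$$

*Proof.* If the query equals one, then $y(p,1,c)=1$ for some $p$ and some $c\in M_\delta$. So for each $j\ge2$, some root $x(p,j,c,c'_j)$ equals one. Configurations in which at least $s$ roots equal one contribute $O(\eta^{s^2+s})$, so suppose that all other roots are zero.

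For $h(j,\delta,a_j)$ to equal one, we need $c'_j=\tilde c_j$ for some $\tilde c\in M_\delta$. Since $c'_j-c\in D$, equation (7) forces $c'_j=c_j$. This configuration of roots has probability $\eta^{s^2-1}(1+O(\eta))$. Given it, the query equals one with probability $\prod_j\eta\,z(p,j,c_j,a_j)$. Summing over $p$ and $c$ proves the claim. ∎

**Proof of Theorem 2.** Consider a sum-product circuit whose outputs are within a factor $\kappa$ of the marginals, for all valid CPTs. Substitute the tables above.

Each nonzero input becomes a polynomial in $\eta$ whose lowest-order coefficient is a positive constant or a variable $z$. Such coefficients never cancel. At a product gate they multiply. At a sum gate they add, or the one of lower order is kept. So we obtain a sum-product circuit in the $z$'s, with no more multiplications, that computes the lowest-order coefficient $\tilde F$ of each output.

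Letting $\eta\to0$ in Lemma 8 shows that $F/\kappa\le\tilde F\le\kappa F$ for all positive $z$, where $F$ is the corresponding polynomial (8). It follows that $F$ and $\tilde F$ have the same monomials. To see this, substitute $z_i=\tau^{\omega_i}$ and let $\tau\to\infty$. Every linear functional $\omega$ then has the same maximum on the two sets of exponent vectors, so their convex hulls agree. The exponent vectors of $F$ are zero-one vectors. They are therefore vertices of the hull, and its only integer points.

Because $c\mapsto c_j$ is injective, distinct monomials of one $F$ have no variable in common. Fix a monomial $m$ of $F$. Walk down from the output, keeping to gates whose polynomials contain $m$ and contain only monomials of $F$.

At a sum gate, move to an input containing $m$. At a product gate, write $m=m_1m_2$, with one factor from each input. If one factor is $1$, move to the other input. Since $m$ has degree $s\ge2$, we eventually reach a product gate at which both factors are nonconstant.

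If the first input of this gate had another monomial $m_1'$, then $m_1'm_2$ would be a second monomial of $F$ sharing a variable with $m$. The same reasoning applies to the second input. So this gate computes a constant multiple of $m$.

Distinct monomials therefore require distinct multiplications. A monomial of (8) determines $p$, $\mathbf a$ and $c_1,\dots,c_s$, and hence also $\delta$. Each $c$ belongs to $M_\delta$ for $|D|^{s-1}$ values of $\delta$. The number of distinct monomials is thus

$$t^{2s-3}\cdot t^s\cdot t\cdot|D|^{s-1}=t^{4s-3}\,2^{-O(\sqrt{\log t})}.$$

Given $n$, take $t$ to be a small constant times $n^{1/(2s-1)}$, and pad the network with isolated nodes. Since $(4s-3)/(2s-1)=2-1/(2s-1)$, the theorem follows. ∎

## 7 RELATED WORK

Pennock (1998) adapts the tree contraction of Miller and Reif (1985) to all the ancestral polytrees of a network at once. On polytrees, his bound is better than Theorem 1 by a subpolynomial factor. His bound for general networks is exponential in the induced width of the whole network. So is the cost of the two-pass methods for all marginals (Lauritzen and Spiegelhalter 1988; Darwiche 2003).

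Lin and Druzdzel (1997) study the closest computational setting. They compute all marginals by solving overlapping pruned subnetworks, and they mention caching across the overlaps as a possible improvement. Darwiche (1998) reconfigures a cluster tree as the query changes, and gives conditions under which messages can be reused. Madsen and Jensen (1999) prune within the messages of a fixed tree. More recently, Heng, Hu, and Sun (2026) decompose a network into subnetworks that can be handled in parallel. I know of no subquadratic guarantee for any of these methods under the hypothesis of Theorem 1.

Several of the tools are standard. Closing a set of clusters under lowest common ancestors is used, for example, by Fomin, Lokshtanov, Misra, and Saurabh (2012). The weight $\mu$ plays the part of the high-degree/low-degree split of Alon, Yuster, and Zwick (1997). Passing to lowest-order terms and charging monomials to gates follow Schnorr (1976) and Jerrum and Snir (1982). What is new here is the naming of blocks by $s$ overlapping cones, the shared divisions built on those names, and the network of Section 6.

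## 8 CONCLUSION AND FUTURE WORK

I have shown that thin ancestries always permit a polynomial amount of sharing. With separation sets of size $s$, all posterior marginals can be computed in $O(\log n)$ time with $n^{2-1/(2s-1)+o(1)}$ processors. Without evidence, this exponent is exactly the worst-case cost of sum-product computation, so logarithmic time costs nothing in the exponent.

Theorem 2 does not cover circuits that subtract or divide. Its polynomials are sums of entries of matrix products. Fast matrix multiplication, or the algorithm of Alman and Vassilevska Williams (2026) for selected entries of thin products, might lower the exponent.

The preprocessing in Theorem 1 is polynomial but not subquadratic. The result is therefore most relevant when one graph is evaluated with many sets of parameters or observed values. The constant $g$ and the subpolynomial factor would also need to be reduced before an implementation is attempted.

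Finally, the exponent is sharp as a function of $s$ when $w\ge3s$. As a function of the ancestral induced width $w$ alone, the two theorems place it at $2-\Theta(1/w)$, and its exact value remains open.
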